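\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\A{{\mathcal{A}}}
\def\D{{\mathcal{D}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Convergence Proof for Demixing\\ Structured Signals from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Soltani and Hegde for structured demixing with hard thresholding. The proof measures the error in a norm that counts mistakes off the true support three times as heavily as mistakes on it. This norm contracts for every step size that the theorem allows, whereas the Euclidean norm used in earlier arguments does not. We recover the stated bound for noiseless observations, and for noisy observations in the regime of block sizes where $m=\mathcal{O}(s)$ samples suffice. For smaller blocks we show that the stated noise term is false, and the same proof gives the sharp replacement.
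\end{abstract}

\section{Introduction}

\subsection{Motivation}
In nonlinear \emph{demixing}, one observes
\begin{equation}\label{model}
y=g\big(X(\Phi\theta_1+\Psi\theta_2)\big)+e
\end{equation}
and seeks both coefficient vectors $\theta_1,\theta_2\in\R^n$. Here $X\in\R^{m\times n}$ is a design matrix, $\Phi$ and $\Psi$ are orthonormal bases, the link function $g$ acts entrywise, and $e$ is noise. Soltani and Hegde~\cite{SH} study components with at most $s$ nonzero entries, grouped in blocks of size $b$. Their main result~\cite[Theorem~3]{SH} concerns a projected gradient method, \textsc{Struct-DHT}, and a loss whose restricted Hessians have eigenvalues in $[\mu,M]$. It states that if this interval and the step size $\eta$ obey
\begin{equation}\label{window}
1\le\frac{M}{\mu}\le\frac{2}{\sqrt3},\qquad \frac{0.5}{M}<\eta<\frac{1.5}{\mu},
\end{equation}
then, in expectation and for all $k\ge1$, the iterates satisfy
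\begin{equation}\label{original}
\|t^{k+1}-\theta\|\le(2q)^k\|t^0-\theta\|+C\tau\sqrt{\frac sm},
\qquad q=2\sqrt{1+\eta^2M^2-2\eta\mu},
\end{equation}
where $\theta=[\theta_1;\theta_2]$ and $\tau$ is the noise level.

The usual route to such a bound is to show that each step shrinks the Euclidean error, and then to sum a geometric series of noise terms. This route cannot cover all of~\eqref{window}, because an admissible noiseless step can increase the Euclidean error (Section~\ref{examples}). Nor can such steps be dismissed on the ground that $2q>1$: for $t^0=\theta$, the bound~\eqref{original} still asserts stability uniformly in $k$.

\subsection{Summary of contributions}
Our proof rests on one change. With $S$ the support of $\theta$, we measure the error $v$ by
\begin{equation}\label{norm}
N(v)=\max\{\|v_S\|,\ 3\|v_{S^c}\|\}.
\end{equation}
Comparing $S$ with the support chosen by the algorithm shows that $N$ contracts throughout~\eqref{window}. There are no cases according to the step size, and no expansion bound for hard thresholding is needed. The noise is handled by one Gaussian integral. The proof invokes nothing beyond the triangle, Cauchy--Schwarz and Jensen inequalities. It also gives more than~\eqref{original}, since the initial error decays geometrically even when $2q\ge1$.

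One correction to the statement is unavoidable. The $s$ in the noise term must be replaced by
\begin{equation}\label{dim}
d=s+\frac sb\log\frac ns,
\end{equation}
and $C$ must depend on the lower bound for $g'$ as well as on $\eta$ and $q$. We prove this with a matching lower bound (Proposition~\ref{lower}). When $b=\Omega(\log\frac ns)$, which is the regime of the $\mathcal{O}(s)$ sample bound in~\cite{SH}, we have $d=\mathcal{O}(s)$ and recover~\eqref{original}. For completeness we also derive that sample bound. We do not revisit the extension in~\cite{SH} to periodic links, which calls \textsc{Struct-DHT} as a subroutine.

\subsection{Prior work}
Iterative hard thresholding was analyzed for compressed sensing by Blumensath and Davies~\cite{BD}, and for structured supports in~\cite{BCDH}. The proof of~\eqref{original} in~\cite{SH} is a sketch that refers to~\cite[Theorem~4.6]{SHfast} and to the Khintchine inequality.

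The closest complete argument we know is that of Bahmani, Boufounos and Raj~\cite[Theorem~1]{BBR}. It gives the Euclidean factor $2\rho$ per step, where $\rho=\max\{|1-\eta\mu|,|1-\eta M|\}$. For ordinary sparsity the constant $2$ can be lowered to $\sqrt3$~\cite{Foucart}, and further to the golden ratio, which is sharp for the thresholding operator~\cite{ShenLi,ZhaoLuo}. The recent analyses~\cite[Theorem~2.1]{ChenMaleki} and~\cite[Theorem~4]{MengZhao} use the constant $2$ and the golden ratio, respectively. These arguments are short where they apply, but the best of them needs $\rho<0.619$, while~\eqref{window} lets $\rho$ approach $\sqrt3-1\approx0.732$. We know of no earlier proof for the whole range. Takbiri~\cite{Takbiri} studies~\eqref{model} with a different, penalized estimator.

We borrow three ideas, and derive each where it is used. The averaged Hessian, and the splitting of $\rho$ into a step-size part and a conditioning part, appear in~\cite{BBR}. The comparison of the two supports is used by Foucart~\cite{Foucart}; see also~\cite[Lemma~2.1]{ZhaoLuo}. The Gaussian integral is the linearization device of~\cite{HKZ}. Our contribution is to keep the two parts of $\rho$ apart through the thresholding step, by means of the norm~\eqref{norm}.

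\section{Preliminaries}\label{prelim}
Throughout, $\|\cdot\|$ is the Euclidean norm, and $v_A$ is $v$ with the entries outside $A$ set to zero. Divide each half of $\{1,\dots,2n\}$ into $n/b$ blocks of size $b$. Let $\A$ be the family of sets made of $s/b$ blocks from each half, and let $\D$ be the set of vectors supported in some member of $\A$. Each member has $2s$ elements, and
\begin{equation}\label{count}
\log|\A|=2\log\binom{n/b}{s/b}\le\frac{2s}{b}\Big(1+\log\frac ns\Big)\le2d.
\end{equation}

As in~\cite{SH}, we assume that $\theta\in\D$ and that $0<\ell\le g'\le L$. (For a decreasing link, negate $g$ and $y$.) Put $\Gamma=[\Phi\ \Psi]$, let $x_i^T$ be the rows of $X$, and let $\Theta'=g$. The loss is $F(t)=\frac1m\sum_i\big(\Theta(x_i^T\Gamma t)-y_ix_i^T\Gamma t\big)$, so that
\begin{equation}\label{derivs}
\nabla F(\theta)=-\tfrac1m(X\Gamma)^Te,\qquad
\nabla^2F(t)=\tfrac1m(X\Gamma)^T\mathrm{diag}\big(g'(X\Gamma t)\big)X\Gamma .
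\end{equation}

\begin{definition}\label{srsc}
The loss has structured restricted strong convexity and smoothness (SRSC/SRSS) with constants $0<\mu\le M$ if
\[
\mu\|u\|^2\le u^T\nabla^2F(t)\,u\le M\|u\|^2
\]
for all $t\in\R^{2n}$ and all $u$ supported in a union of three members of $\A$.
\end{definition}
In~\cite{SH} these constants are called $m_{6s}$ and $M_{6s}$. The condition is abbreviated there as a two-sided bound on the norm of the restricted Hessian; we read it, as is standard, as a bound on its eigenvalues.

\begin{definition}\label{noise}
The noise has level $\tau$ if $\E\exp\langle\lambda,e\rangle\le\exp(\tau^2\|\lambda\|^2/2)$ for all $\lambda\in\R^m$.
\end{definition}
This covers $e\sim\mathcal{N}(0,\tau^2I)$. Up to an absolute factor in $\tau$, it also covers independent centered entries of subgaussian norm at most $\tau$, which is the meaning of $\tau$ in~\cite{SHfast}. Expectations are over $e$, with the design and the starting point held fixed.

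\section{Algorithm and analysis}
We recall the algorithm, prove the convergence theorem, and then check its hypothesis for random designs.

\subsection{Convergence}
\textsc{Struct-DHT} takes a gradient step and keeps the $s/b$ blocks of largest norm in each half. Equivalently,
\begin{equation}\label{alg}
p=t^k-\eta\nabla F(t^k),\qquad A\in\argmax_{B\in\A}\|p_B\|,\qquad t^{k+1}=p_A,
\end{equation}
with ties broken arbitrarily. We allow any starting point $t^0\in\D$. Sparsity of $t^0$ is implicit in~\cite{SH}, where the restricted Hessian bound is applied on the joint support of $\theta$, $t^k$ and $t^{k+1}$; Section~\ref{examples} shows that it is needed. From any other start, $t^1\in\D$ and the theorem applies from there.

\begin{theorem}\label{main}
In the setting of Section~\ref{prelim}, let $F$ satisfy SRSC/SRSS, let~\eqref{window} hold, and let $t^0\in\D$. With $q$ as in~\eqref{original}, put $\gamma=\min\{2q,\,0.998\}$. Then for every $k\ge1$,
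\begin{equation}\label{bound}
\E\|t^{k+1}-\theta\|\le2q\,\gamma^k\,\|t^0-\theta\|+C\tau\sqrt{\frac dm},
\qquad C=\frac{17\sqrt{\eta/\ell}}{1-\gamma}.
\end{equation}
Here $2q\,\gamma^k\le2q\,\gamma^{k-1}\le(2q)^k$, and $d\le2s$ whenever $b\ge\log\frac ns$.
\end{theorem}

\begin{proof}
Fix $S\in\A$ containing $\supp\theta$, and set
\[
\alpha=1-\eta\frac{M+\mu}{2},\qquad
\delta=\eta\frac{M-\mu}{2},\qquad
z=-\eta\nabla F(\theta),\qquad
\nu=\max_{B\in\A}\|z_{S\cup B}\|.
\]
Since $\alpha+\delta=1-\eta\mu$ and $\alpha-\delta=1-\eta M$, condition~\eqref{window} and the definition of $q$ give
\begin{equation}\label{params}
\delta\le\tfrac34\big(\tfrac{2}{\sqrt3}-1\big)<0.117,\qquad
|\alpha|<\tfrac12+\delta<0.617,\qquad
|\alpha|+\delta\le\tfrac q2 .
\end{equation}

\emph{One iteration.} Let $p$ and $A$ be as in~\eqref{alg}, and write $v=t^k-\theta$ and $v^+=t^{k+1}-\theta$. With $H=\int_0^1\nabla^2F(\theta+xv)\,dx$, we have
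\[
p=\theta+\alpha v+h,\qquad h=\eta\big(\tfrac{M+\mu}{2}I-H\big)v+z .
\]
The set $S\cup A\cup\supp t^k$ contains $\supp v$. By Definition~\ref{srsc}, the symmetric matrix $\eta(\frac{M+\mu}{2}I-H)$ restricted to this set has eigenvalues in $[-\delta,\delta]$. Hence $\|h_{S\cup A}\|\le\delta\|v\|+\nu$.

As $\theta$ vanishes off $S$,
\[
v^+_{S^c}=p_{A\setminus S}=(\alpha v+h)_{A\setminus S},\qquad
v^+_S=(\alpha v+h)_S-p_{S\setminus A}.
\]
The choice of $A$ gives $\|p_S\|\le\|p_A\|$, that is, $\|p_{S\setminus A}\|\le\|p_{A\setminus S}\|$. Using also $\|h_S\|+\|h_{A\setminus S}\|\le\sqrt2\,\|h_{S\cup A}\|$, we get
\begin{equation}\label{pair}
\begin{aligned}
\|v^+_{S^c}\|&\le|\alpha|\,\|v_{S^c}\|+\delta\|v\|+\nu,\\
\|v^+_S\|&\le|\alpha|\big(\|v_S\|+\|v_{S^c}\|\big)+\sqrt2\,\big(\delta\|v\|+\nu\big).
\end{aligned}
\end{equation}

\emph{Contraction.} By~\eqref{norm}, $\|v_S\|\le N(v)$, $\|v_{S^c}\|\le\frac13N(v)$ and $\|v\|\le\frac{\sqrt{10}}{3}N(v)$. Substituting in~\eqref{pair} yields
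\[
N(v^+)\le\max\Big\{\frac{4|\alpha|+\sqrt{20}\,\delta}{3},\ |\alpha|+\sqrt{10}\,\delta\Big\}N(v)+3\nu\le\gamma N(v)+3\nu,
\]
because by~\eqref{params} both entries of the maximum are below $0.998$ and at most $4(|\alpha|+\delta)\le2q$. For the first iteration, \eqref{pair} gives directly $N(t^1-\theta)\le3(|\alpha|+\delta)\|t^0-\theta\|+3\nu$. Summing the geometric series and returning to the Euclidean norm, we obtain, for every realization of the noise,
\begin{equation}\label{pathwise}
\|t^{k+1}-\theta\|\le\sqrt{10}\Big((|\alpha|+\delta)\gamma^k\|t^0-\theta\|+\frac{\nu}{1-\gamma}\Big)
\le2q\,\gamma^k\|t^0-\theta\|+\frac{\sqrt{10}\,\nu}{1-\gamma}.
\end{equation}

\emph{Noise.} If $\tau=0$ then $\nu=0$, so assume $\tau>0$. Fix $J=S\cup B$ with $B\in\A$. For $u$ supported in $J$, \eqref{derivs} and Definition~\ref{srsc} give $\ell\|X\Gamma u\|^2\le mM\|u\|^2$. Hence $\E\exp\langle u,z\rangle\le\exp(\sigma^2\|u\|^2/2)$, where $\sigma^2=\eta^2\tau^2M/(\ell m)$. If $G$ is an independent standard Gaussian vector on $J$, then integrating first over $G$, or first over $e$, shows that
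\[
\E\exp\frac{\|z_J\|^2}{4\sigma^2}
=\E\exp\frac{\langle G,z\rangle}{\sqrt2\,\sigma}
\le\E\exp\frac{\|G\|^2}{4}=2^{|J|/2}\le4^s .
\]
Summing over $B$ and applying Jensen's inequality and~\eqref{count}, we get $\E\nu^2\le4\sigma^2\log(4^s|\A|)\le16\sigma^2d$. Since $\eta M<\sqrt3$, it follows that $\sqrt{10}\,\E\nu\le17\tau\sqrt{\eta d/(\ell m)}$. Taking expectations in~\eqref{pathwise} proves~\eqref{bound}.
\end{proof}

The inequalities~\eqref{pair} explain the weight in $N$. A badly tuned step contributes $\alpha v$, which may be large but moves no error between $S$ and $S^c$. Thresholding charges error off $S$ to the error on $S$, but not conversely. The recursion is therefore triangular up to the small term $\delta$, and rescaling one coordinate makes it a contraction. The derivation of~\eqref{pathwise} used nothing about blocks, so it holds for every family $\A$ of supports.

\subsection{Sample complexity}
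The hypothesis of Theorem~\ref{main} is verified by the union bound outlined in~\cite[Theorem~4]{SH}; we claim no novelty for this step. Let $\varepsilon$ be the incoherence of the bases, that is, the maximum of $|\langle\Phi u,\Psi u'\rangle|$ over $s$-sparse unit vectors $u,u'$. We make explicit the conditions on $X$, $g$ and $\varepsilon$ that deliver the ratio in~\eqref{window}.

\begin{theorem}\label{samples}
Let the rows of $X$ be independent and isotropic, with subgaussian norm at most $K$. Suppose that $\varepsilon<\frac13$ and $\kappa:=\frac{L(1+3\varepsilon)}{\ell(1-3\varepsilon)}<\frac2{\sqrt3}$. There are $c_1,c_2>0$, depending only on $K$ and $\kappa$, such that for $m\ge c_1d$ the loss satisfies SRSC/SRSS with $M/\mu\le2/\sqrt3$, with probability at least $1-2\exp(-c_2m)$. In particular, $m=\mathcal{O}(s)$ samples suffice when $b=\Omega(\log\frac ns)$.
\end{theorem}

\begin{proof}
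We use~\cite[Theorem~5.39]{Vershynin}: if an $m\times r$ matrix has rows as above, then all its singular values lie within $C_K\sqrt r+x$ of $\sqrt m$ with probability at least $1-2\exp(-c_Kx^2)$, for every $x\ge0$.

Define $\zeta\in(0,1)$ by $\kappa\big(\frac{1+\zeta}{1-\zeta}\big)^2=\frac2{\sqrt3}$. For each union $J$ of three members of $\A$, apply the cited result, with $x=\zeta\sqrt m/2$, to $X$ restricted to the space $\{\Gamma u:\supp u\subseteq J\}$, of dimension at most $6s$. By~\eqref{count} there are at most $\exp(6d)$ sets $J$. So for $m\ge c_1d$, with the stated probability, all such $u$ satisfy
\[
(1-\zeta)\|\Gamma u\|\le\|X\Gamma u\|/\sqrt m\le(1+\zeta)\|\Gamma u\|.
\]
Splitting each half of $u=[u_1;u_2]$ into three disjointly supported $s$-sparse pieces gives
\[
\big|\|\Gamma u\|^2-\|u\|^2\big|=2|\langle\Phi u_1,\Psi u_2\rangle|\le6\varepsilon\|u_1\|\|u_2\|\le3\varepsilon\|u\|^2 .
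\]
By~\eqref{derivs} we may take $\mu=\ell(1-3\varepsilon)(1-\zeta)^2$ and $M=L(1+3\varepsilon)(1+\zeta)^2$.
\end{proof}

\section{Examples and sharpness}\label{examples}
Nothing in this section is needed for the proofs above. It justifies the change of norm and the form of Theorem~\ref{main}.

We use the following design. Let $m=n\ge(300s)^2$ be a power of two, $\Phi=I$, $\Psi$ the normalized Hadamard matrix, $g(x)=\ell x$ and $X=\sqrt{n/\ell}\,I$. Then $\nabla^2F=\Gamma^T\Gamma$ and $\varepsilon\le s/\sqrt n$, so the restricted eigenvalues lie in $[0.99,1.01]$.

\paragraph{The Euclidean error can grow.}
Take $s=2$, $b=1$ and $e=0$. The values $\mu=0.88$, $M=1.01$ and $\eta=1.7$ satisfy Definition~\ref{srsc} and~\eqref{window}. Let the first halves of $\theta$ and $t^0$ be $(11,5,0,0,\dots)$ and $(17,0,10,0,\dots)$, and let their second halves vanish. The first half of $p$ is $(6.8,\,8.5,\,-7,\,0,\dots)$, so that of $t^1$ is $(0,\,8.5,\,-7,\,0,\dots)$. Thus
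\[
\|t^0-\theta\|^2=161,\qquad\|t^1-\theta\|^2\ge182.25 .
\]

\paragraph{The noise term is sharp.}
For a linear link, the noise term in~\eqref{bound} is attained up to an absolute constant by every admissible design.

\begin{proposition}\label{lower}
Under the hypotheses of Theorem~\ref{main}, let $g(x)=\ell x$, $\theta=t^0=0$ and $e\sim\mathcal{N}(0,\tau^2I)$. There is an absolute constant $c>0$ such that, for all $k\ge0$,
\[
\E\|t^k-\theta\|+\E\|t^{k+1}-\theta\|\ge c\,\tau\sqrt{\frac{\eta\,d}{\ell\,m}} .
\]
\end{proposition}

\begin{proof}
The Hessian $H$ is constant, and $p=(I-\eta H)t^k+z$. For each $B\in\A$ we have $\|t^{k+1}\|\ge\|p_B\|\ge\|z_B\|-\|t^k\|$, since $|\alpha|+\delta<1$. It therefore suffices to bound the mean of $Z=\max_{B\in\A}\|z_B\|$ from below.

The vector $z$ is centered Gaussian with covariance $\eta^2\tau^2H/(\ell m)$. Put $\sigma_0^2=\eta^2\tau^2\mu/(\ell m)$. Then $\E z_i^2\ge\sigma_0^2$, and $\E(z_i-z_j)^2\ge2\sigma_0^2$ for $i\ne j$. For a fixed $B$, we have $Z\ge(2s)^{-1/2}\sum_{i\in B}|z_i|$, so $\E Z\ge\sigma_0\sqrt s$.

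Next, form $s/b$ disjoint groups of $\lfloor n/s\rfloor$ blocks in the first half. Choosing from each group the block that holds its largest entry shows that $Z$ is at least $\sqrt{b/s}$ times the sum of the group maxima. Sudakov's inequality~\cite[Theorem~3.18]{LT} states that $r$ centered jointly Gaussian variables at mutual $L^2$ distances at least $\sigma_0$ have expected maximum at least $c'\sigma_0\sqrt{\log r}$, with $c'>0$ absolute. Hence $\E Z\ge c'\sigma_0\sqrt{(s/b)\log\lfloor n/s\rfloor}$. The two bounds on $\E Z$ prove the claim, because $d\le2s+(s/b)\log\lfloor n/s\rfloor$ and $\eta\mu>\sqrt3/4$.
\end{proof}

Apply this to the Hadamard design with $\mu=0.99$, $M=1.01$ and $\eta=1$, so that $q$ is fixed and $2q<1$. Letting $n\to\infty$ with $s$, $b$ and $\ell$ fixed contradicts the term $C\tau\sqrt{s/m}$ in~\eqref{original}. Letting $\ell\to0$ instead shows that $C$ must depend on $\ell$.

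\paragraph{An arbitrary dense start is not allowed.}
Take $g(x)=x$, $e=0$ and $\theta=0$. The Hessian $H$ has rank at most $m$ and trace at least $2n\mu$, so one of its rows has norm at least $\mu\sqrt{2n/m}$. Let $t^0$ be that row, normalized. Then $\|t^1\|\ge\eta\mu\sqrt{2n/m}-1$. If $\eta M<1$, restricting the next gradient step to $\supp t^1$ gives $\|t^2\|\ge(1-\eta M)\|t^1\|$. With the bases above and Gaussian $X$, Theorem~\ref{samples} lets $n/m\to\infty$ with $\mu$, $M$ and $\eta$ fixed. So $\|t^2\|$ is unbounded although $\|t^0\|=1$, and~\eqref{original} fails at $k=1$.

\section{Conclusions}
The convergence of \textsc{Struct-DHT} follows from the two inequalities~\eqref{pair}, one on the true support and one off it. Weighting the off-support error by three turns them into a contraction for all the step sizes proposed in~\cite{SH}. The resulting noise term, of order $\tau\sqrt{d/m}$, cannot be improved for this algorithm, and it reduces to $\tau\sqrt{s/m}$ for blocks of at least logarithmic size.

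\begin{thebibliography}{99}
\small
\bibitem{SH} M.~Soltani and C.~Hegde, ``Demixing structured superposition signals from periodic and aperiodic nonlinear observations,'' arXiv:1708.02999, 2017.
\bibitem{BD} T.~Blumensath and M.~E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, no.~3, pp.~265--274, 2009.
\bibitem{BCDH} R.~Baraniuk, V.~Cevher, M.~Duarte, and C.~Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~4, pp.~1982--2001, 2010.
\bibitem{SHfast} M.~Soltani and C.~Hegde, ``Fast algorithms for demixing sparse signals from nonlinear observations,'' arXiv:1608.01234, 2016.
\bibitem{BBR} S.~Bahmani, P.~T. Boufounos, and B.~Raj, ``Learning model-based sparsity via projected gradient descent,'' arXiv:1209.1557, 2012.
\bibitem{Foucart} S.~Foucart, ``Hard thresholding pursuit: an algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, no.~6, pp.~2543--2563, 2011.
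\bibitem{ShenLi} J.~Shen and P.~Li, ``A tight bound of hard thresholding,'' arXiv:1605.01656, 2016.
\bibitem{ZhaoLuo} Y.-B. Zhao and Z.-Q. Luo, ``Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms,'' arXiv:2007.01451, 2020.
\bibitem{ChenMaleki} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations: a unified framework,'' arXiv:2609.02120, 2026.
\bibitem{MengZhao} N.~Meng and Y.-B. Zhao, ``Scaled-gradient hard thresholding algorithms for sparse signal recovery,'' arXiv:2610.41302, 2026.
\bibitem{Takbiri} R.~Takbiri, ``Demixing sparse signals from nonlinear observations using generalized non-convex regularization,'' arXiv:2607.10618, 2026.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, no.~52, pp.~1--6, 2012.
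\bibitem{Vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012; arXiv:1011.3027.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\end{thebibliography}

\end{document}
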